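# THREE SENSORS PER CHANGE: THE TRACKING ERROR OF THE HIERARCHICAL KALMAN MODEL WITH FEWER SENSORS THAN ACTIVE COMPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The hierarchical Bayesian Kalman filter models a signal as a random walk in which few components move at a time. It has been reported to track with fewer sensors than active components. We ask how accurate any filter can be in this situation when the active set keeps changing. We consider $n$ components with independent two-state Markov switches. On average $s$ are on and $\lambda$ are switched on per time instant, and a component that is off keeps its value. There are $m\ge\lambda$ noisy sensors with Gaussian gains that are redrawn at each instant. Let $n\to\infty$ with $s/n\le 1/2$ and $m/\lambda$ fixed and $m=o(n)$. We prove that the least steady-state mean squared error, in units of the innovation variance, is

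$$\frac e4\,\frac{s^2}{m}\Big(\frac ns\Big)^{\min\{1,\;3\lambda/m\}},$$

up to a factor that lies between absolute constants and tends to one as $m/\lambda\to\infty$. The exponent is $\lambda/m$ for a Kalman filter that is told the hyper-parameters, and $1$ for the standard Kalman filter. In this regime, learning the hyper-parameters improves the order of the error exactly when there are more than three sensors per change.

***Index Terms***— sparse innovations, hierarchical Bayesian model, Kalman filter, minimum mean squared error

## 1. INTRODUCTION

A sensor network saves energy by waking few nodes at a time. If each snapshot is reconstructed separately, the number of awake nodes must exceed the number of active signal components. A tracking filter can pool readings over time, so it may manage with far fewer.

Karseras, Leung and Dai [1] built such a filter, the HB-Kalman filter, by giving the innovations of a random walk the hierarchical prior of sparse Bayesian learning [2]. In one experiment it follows 30 active components with 28 sensors from a known initial state, through two changes of support. Their guarantees concern a single snapshot and do not cover this experiment.

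We ask what happens if the sensors are far fewer than the active components and the changes never stop. No snapshot then reveals which components are moving. Moreover, each component that stops leaves behind a value that was never measured accurately. How large is the resulting error, and how much of it is due to the unknown hyper-parameters?

We answer both questions in a large-system limit. The error is a power of $n/s$, and the exponent depends only on the number of readings per change. With at least three readings per change, one third of the exponent comes from the values left behind and two thirds from not knowing which component moved.

Section 2 gives the model and discusses earlier work. Section 3 states the results and derives the exponents from a problem with one component. Section 4 proves the reduction to that problem.

## 2. SYSTEM MODEL

As in [1], the system is

$$x_t=x_{t-1}+q_t,\qquad y_t=\Phi_tx_t+n_t,\qquad q_t\sim\mathcal N(0,A_t^{-1}),\tag{1}$$

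where $A_t=\operatorname{diag}(\alpha_{1,t},\dots,\alpha_{n,t})$. The initial state is known, and we take it to be zero. The matrices $\Phi_t\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries, and $n_t\sim\mathcal N(0,\sigma_y^2I)$. Both are drawn afresh at each instant.

We complete the model with a law for the hyper-parameters. Component $i$ has a switch $\gamma_i(\cdot)\in\{0,1\}$. The switches are independent stationary Markov chains in continuous time, which turn off at rate $\lambda/s$ and on at rate $\lambda/(n-s)$. We set

$$\alpha_{i,t}^{-1}=\sigma_q^2\int_{t-1}^t\gamma_i(\theta)\,d\theta ,$$

and the $q_t$ are independent given the switches. As (1) dictates, a component that is off keeps its value. Thus the innovations are sparse, but the state need not remain so, as was noted in [3].

Put

$$p=s/n,\qquad L=m/\lambda .$$

Then $L$ is the number of readings per change, where a change is one activation. Throughout, $p\in(0,1/2]$, $L\ge1$ and $\sigma_q,\sigma_y>0$ are fixed, while $n\to\infty$ with $1\le m=o(n)$. A single sensor is allowed.

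### 2.1. Three filters

The *Bayes filter* is the conditional mean of $x_t$ given the data up to time $t$. No causal filter, including the HB-Kalman filter, has smaller error. The *oracle filter* is the Kalman filter that is given the true $A_t$. The *standard Kalman filter* uses the average covariance $p\sigma_q^2I$, and is the best linear filter.

A filter has *steady-state error* $\mathcal E$ if the lower and upper limits as $t\to\infty$ of

$$\frac{m}{\sigma_q^2s^2}\,\mathbb E|x_t-\hat x_t|^2$$

both converge to $\mathcal E$ as $n\to\infty$.

### 2.2. Previous work

The stability results for Kalman filtered and modified compressed sensing [4, 5] assume a restricted isometry at each instant, which requires $m\ge s$. Markov supports are used in the message passing tracker of [6], which is assessed numerically. Support recovery with $m<s$ is analysed in [7], for a fixed support and independent snapshots. Riccati recursions with large random matrices are studied in [8].

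For a static signal, the optimal error is given by the replica formula proved in [9, 10]. For very sparse binary signals it has an all-or-nothing transition [11]. Our reduction in Section 4 adapts this static theory. It uses the relation between information increments and error from Reeves and Pfister [9], and a discrete form of adaptive interpolation [12]. The count in Section 3.2 has a counterpart in the compression of piecewise polynomials, where breakpoints and amplitudes receive different numbers of bits [13]. To our knowledge, the error law below has not appeared before.

## 3. THE COST OF A CHANGING ACTIVE SET

### 3.1. Performance guarantees

**Theorem 1.** *Under the assumptions of Section 2, the Bayes, oracle and standard Kalman filters have steady-state errors*

$$\mathcal E=\kappa\,\frac e4\,p^{-\min\{1,3/L\}},\qquad \mathcal E^\circ=\kappa^\circ\,\frac e4\,p^{-1/L},\qquad \mathcal E^{\rm KF}=\frac e4\,p^{-1}.$$

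*The factors $\kappa,\kappa^\circ$ depend only on $p$ and $L$. They lie between $e^{-C/L}$ and $(2L)^{C/L}$, where $C$ is an absolute constant.*

The theorem has three consequences.

- For $\lambda\le m\le3\lambda$, no filter that must learn the hyper-parameters beats the standard Kalman filter by more than an absolute constant, however sparse the innovations are.
- The price $\mathcal E/\mathcal E^\circ$ of unknown hyper-parameters has order $(n/s)^{\min\{2/L,\,1-1/L\}}$. Its order is largest at $m=3\lambda$, where it is $(n/s)^{2/3}$.
- As $L\to\infty$, this price tends to one if and only if $\log(n/s)=o(L)$.

To state the reduction behind Theorem 1, measure time by $u=tm/n$ and divide the state by $p\sigma_q\sqrt{n/m}$. The components of $x(u)$ become independent copies of a process $X$ whose law does not depend on $n$. It starts at zero and moves as a Brownian motion of variance $p^{-2}$ per unit time while on. Its switch has rates $1/(pL)$ and $1/((1-p)L)$. In particular,

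$$\mathbb E(X(u)-X(u'))^2=|u-u'|/p.\tag{2}$$

After rescaling, the $j$th scalar reading is

$$y_j=\phi_j^Tx(u_j)+\sigma_*w_j,\qquad u_j=\lceil j/m\rceil m/n,\qquad \sigma_*=\frac{m\sigma_y}{s\sigma_q},\tag{3}$$

with $\phi_j\sim\mathcal N(0,I/n)$ and $w_j\sim\mathcal N(0,1)$. The normalised error of Section 2.1 is now the error per component.

Observe a single component in white noise, $dY=\sqrt\rho\,X\,du+dW$, and define, in nats,

$$J(\rho)=\lim_{T\to\infty}\frac2T I(X;Y_{[0,T]}),\qquad J^\circ(\rho)=\lim_{T\to\infty}\frac2T I(X;Y_{[0,T]}\mid\gamma).$$

We often use the following fact: conditioning on $U$ cannot increase $I(X;Y)$ if $(X,U)$ is independent of the noise. It makes $I(X;Y_{[0,T]}\mid\gamma(0))$ and $I(X;Y_{[0,T]}\mid\gamma)$ superadditive in $T$. Since $\gamma(0)$ carries at most $\log2$ nats, both limits exist.

**Theorem 2.** *Under the assumptions of Section 2, the Bayes filter has steady-state error*

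$$\mathcal E=\inf_{\rho>0}\ \rho^{-1}e^{J(\rho)-1}.\tag{4}$$

*The same holds for the oracle filter with $J^\circ$ in place of $J$. It also holds when every switch is always on, with $s=n$.*

### 3.2. The information in one change

**Lemma 1.** *Let $\bar\rho=\min\{\rho,1\}$. There is an absolute constant $C$ such that, for all $\rho>0$, $p\le1/2$ and $L\ge1$,*

$$L\sqrt\rho-\log2\le LJ^\circ\le LJ\le L\sqrt{\rho/p},\tag{5}$$

$$L\sqrt\rho+\log\frac{\bar\rho}p-C\le LJ^\circ\le L\sqrt\rho+\log\Big(1+\frac{L\sqrt\rho}p\Big),\tag{6}$$

$$L\sqrt\rho+3\log\frac{\bar\rho}p-C\le LJ\le (L+2)\sqrt\rho+\log\Big(1+\frac{L\sqrt\rho}p\Big)+2\log\frac{L^2}p+6.\tag{7}$$

*Proof.* Use the time $\theta=u/p$ and replace $X$ by $\sqrt p\,X$. This preserves $\rho$. The signal is now a standard Brownian motion during *pulses* of exponential length $\ell$ with mean $L$. It is constant during *gaps* of exponential length $G$ with mean $L(1-p)/p$. There are $1/L$ pulses per unit of $u$, so $LJ$ and $LJ^\circ$ are twice the information per pulse.

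*Known switches.* The Kalman–Bucy variance solves $P'=\gamma-\rho P^2$ with $P(0)=0$. By Duncan's theorem [14], twice the information equals $\rho\,\mathbb E\int P$. We always have $P\le\rho^{-1/2}$. At time $\theta$ into a pulse we also have $P\ge\rho^{-1/2}\tanh(\sqrt\rho\,\theta)$. A gap entered with variance $P$ contributes $\log(1+\rho PG)$. Hence a pulse and the following gap contribute between

$$\log\big(\cosh\sqrt\rho\ell+\sqrt\rho\,G\sinh\sqrt\rho\ell\big)\quad\text{and}\quad \sqrt\rho\,\ell+\log(1+\sqrt\rho\,G).\tag{8}$$

Since $\sinh z\ge\frac14e^z\min\{z,1\}$, we have $\sqrt\rho\sinh\sqrt\rho\ell\ge\frac14e^{\sqrt\rho\ell}\bar\rho\min\{\ell,1\}$. Therefore

$$\mathbb E\log\big(\sqrt\rho\,G\sinh\sqrt\rho\ell\big)\ge L\sqrt\rho+\log(\bar\rho/p)-C.\tag{9}$$

Together with Jensen's inequality, this proves (6) and the first bound in (5).

The same Riccati equation gives $J=\sqrt\rho$ when the switch is always on and $p=1$. Gaussian inputs maximise information for a given covariance, so (2) gives the last bound in (5). The middle one follows by conditioning.

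*Upper bound in (7).* Let $U_k=1$ if the switch is on at some time in $[k,k+1)$, and $U_k=0$ otherwise. Then $\Pr(U_k=1)\le2p$. Each of the transitions $0\to1$ and $1\to0$ has unconditional probability at most $p/L$, the pulse rate. The binary entropy of $z$ is at most $z\log(e/z)$, so

$$H(U_{k+1}\mid U_k)\le\frac pL\Big(\log\frac{eL}p+\log 2eL\Big).$$

Thus $U$ costs at most $\log(L^2/p)+3$ nats per pulse.

Given $U$, the covariance of $X$ is dominated by that of the Gaussian process with switch $U$. This switch is on for at most two more time units per pulse, and its gaps lie inside distinct gaps of $\gamma$. Apply the upper bound in (8) to it, and use $I(X;Y)\le H(U)+I(X;Y\mid U)$.

*Lower bound in (7).* Write each gap as a sum of two independent Gamma variables of shape $1/2$, and cut time at the point between them. This gives independent blocks, each consisting of a rest of length $a$, a pulse of length $\ell$ and a rest of length $b$. The sum $G=a+b$ has the law of a gap, and $a/G$ has the arcsine law independently of $G$.

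Reveal all cut points and pulse lengths. For each block, also reveal the signal before it. By the chain rule and the renewal theorem, the information per pulse is at least that of one block started at zero, given $G$ and $\ell$. Let $\Delta\sim\mathcal N(0,\ell)$ be the displacement over the pulse. The information of the block is

$$I(\Delta;Y)+I(a;Y\mid\Delta)+I(X;Y\mid a,\Delta).\tag{10}$$

For the first term, the variable $\lceil\log_2(G/b)\rceil$ has a fixed finite entropy. It identifies a final stretch of length at least $b/2$ on which $X=\Delta$. So the first term is at least $\frac12\mathbb E\log(\rho\ell G)-C$.

The third term is the information in a Brownian bridge. Its covariance has eigenvalues $\ell^2/(k\pi)^2$, so the term equals $\frac12\mathbb E\log(\sinh(\sqrt\rho\ell)/(\sqrt\rho\ell))$. By (9), the first and third terms sum to at least

$$\tfrac12\big(L\sqrt\rho+\log(\bar\rho/p)\big)-C.$$

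For the second term, let $\hat a$ minimise $\operatorname{sign}(\Delta)\,(Y(\theta)-\sqrt\rho\,\Delta\theta/2)$ over the block. Read backwards from $a$, or forwards from $a+\ell$, this process has the increments of a Brownian motion with drift $\mu=\sqrt\rho|\Delta|/2$. The last zero of such a motion has mean $\mu^{-2}$. Hence, given $G,\ell,\Delta$,

$$\mathbb E|\hat a-a|\le\ell+\frac8{\rho\Delta^2}.$$

A variable with mean absolute value $d$ has differential entropy at most $\log(2ed)$, and $h(a\mid G)=\mathbb E\log(\pi G/4)$. It follows that

$$I(a;Y\mid\Delta)\ge\mathbb E\log\frac{G}{\ell+8/(\rho\Delta^2)}-C\ge\log\frac{\bar\rho}p-C'.$$

For the last step, write $\ell=L\tau$ and $\Delta^2=\ell Z^2$, with $\tau$ standard exponential and $Z$ standard normal. The denominator is then at most $(L/\bar\rho)(\tau+8/(\tau Z^2))$. Adding the three terms of (10) and doubling proves (7). ∎

*Proof of Theorem 1.* The function $\sqrt\rho-1-\log\rho$ has minimum $\log(e/4)$, attained at $\rho=4$. Inserting $\rho=4$ in (4), (6) and (7) gives the upper bounds with exponents $1/L$ and $3/L$. Inserting $\rho=4p$ and using (5) gives $\mathcal E\le e/(4p)$.

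Let $\beta=\min\{1,3/L\}$. A convex combination of the lower bounds in (5) and (7) gives

$$J-1-\log\rho\ge\beta\log(1/p)+\big[\sqrt\rho-1-\log\rho+\beta\log\bar\rho\big]-C/L.$$

For $\rho\ge1$, the bracket is at least $\log(e/4)$. For $\rho<1$, it equals

$$(1-\beta)(\sqrt\rho-1-\log\rho)+\beta(\sqrt\rho-1)\ge-\beta\ge\log(e/4)-3/L.$$

This proves the lower bound on $\mathcal E$. The same argument with (6) and $\beta=1/L$ bounds $\mathcal E^\circ$.

The error of the standard Kalman filter depends only on second moments. It is therefore the Bayes error when all $n$ components are always on with variance $p\sigma_q^2$. By Theorem 2 with $J=\sqrt\rho$, its unnormalised error is asymptotic to $\frac e4p\sigma_q^2n^2/m$, as claimed. ∎

## 4. REDUCTION TO ONE COMPONENT

We now prove Theorem 2. For the oracle, all information quantities and estimates are conditioned on the switches. Only Lemma 2 then needs an extra step. The always-on case needs no change.

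We first work with a fixed noise level $\sigma>0$ in place of $\sigma_*$. We also allow a random offset: $x(u)=\sqrt\Lambda\,\xi+\tilde x(u)$, where $\xi\sim\mathcal N(0,I)$ and $\tilde x$ is an independent signal started at zero.

A *reading* at time $u$ is a pair $(\phi,\phi^Tx(u)+\sigma w)$. A *look* of strength $r$ is $\sqrt r\,x(u)$ plus a standard normal vector. A *record* $D$ consists of $O(n)$ readings and $O(1)$ looks of bounded strength, taken at bounded deterministic times. If $\Lambda>0$, it must contain at least $2n$ readings. Estimates below are uniform over such records and over $\Lambda$. Write

$$M(u\mid D)=\tfrac1n\mathbb E\big|x(u)-\mathbb E[x(u)\mid D]\big|^2,\qquad g(v)=\tfrac12\log(1+v/\sigma^2).$$

Every record satisfies

$$\mathbb E\big|x(u)-\mathbb E[x(u)\mid D]\big|^4=O(n^2).\tag{11}$$

It suffices to exhibit one estimate with this property. For $\Lambda=0$, take zero. Otherwise, take least squares on $2n$ readings with stacked matrix $\Phi$. Its error does not involve the offset, and $\Pr(\|\Phi^\dagger\|\ge4z)\le z^{-n}$ for $z\ge1$ [15, Prop. 10.4]. Cauchy–Schwarz then gives (11).

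### 4.1. Information and error

Let $F(D)$ be minus the log-density of the observations in $D$, given the sensing vectors.

**Lemma 2.** *For every record, $\operatorname{Var}F(D)=O(n^{3/2})$.*

*Proof.* Scale the observations to the form $o=\mathbf Ax+w$, with $w$ standard normal. Let $\langle\cdot\rangle$ average over a posterior sample $x'$. Put $w'=o-\mathbf Ax'$, which has the law of $w$, and $\hat w=\langle w'\rangle$. Differentiation gives

$$\nabla_wF=\hat w,\qquad\nabla_\xi F=\mathbb E[\xi\mid D],\qquad\nabla_{\phi_j}F=\sigma^{-1}\langle w_j'\,(x(u_j)-x'(u_j))\rangle .$$

The Gaussian Poincaré inequality [16] and (11) give $\mathbb E\operatorname{Var}(F\mid\tilde x)=O(n)$.

Next resample component $i$ of $\tilde x$, changing its path by $d_i$. The Hessian of $F$ in $o$ is at most the identity. So $\mathbb E[F\mid\tilde x]$ increases by at most the average of $\hat w^T\mathbf Ad_i+\frac12|\mathbf Ad_i|^2$ over $(\Phi,w,\xi)$. The quadratic term and the terms from looks are bounded in $L^2$. What remains is

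$$\sigma^{-1}\sum_jd_i(u_j)\,b_{ji},\qquad b_{ji}=\mathbb E[\phi_{ji}\hat w_j\mid\tilde x].$$

Bessel's inequality gives $\sum_ib_{ji}^2\le\mathbb E[\hat w_j^2\mid\tilde x]/n$. Thus

$$\sum_i\Big(\sum_jd_i(u_j)b_{ji}\Big)^2\le\Big(\max_i\sum_jd_i(u_j)^2\Big)\cdot\frac1n\sum_j\mathbb E[\hat w_j^2\mid\tilde x].$$

The two factors have $L^2$ norms $O(n^{3/2})$ and $O(1)$. The one-sided Efron–Stein inequality [16] finishes the proof.

For the oracle, this argument bounds $\mathbb E\operatorname{Var}(F\mid\gamma)$. Up to a constant, $\mathbb E[F\mid\gamma]$ is half the mean log-determinant of a covariance that dominates the identity. Each switch enters through one positive semidefinite summand of mean trace $O(1)$. Efron–Stein therefore gives $\operatorname{Var}\mathbb E[F\mid\gamma]=O(n)$. ∎

**Lemma 3.** *Extend a record $D_0$ to $D_1,\dots,D_k$ by adding $k$ readings one at a time, where $k$ has order $n$. Suppose their times $u_j$ are within $d$ of $u$, and $\max_j|u_{j+1}-u_j|\to0$. Define $v$ by $I(x;D_k\mid D_0)=kg(v)$. Then*

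$$v\le\max_jM(u_j\mid D_{j-1}),\qquad \sqrt{M(u\mid D_k)}\le\sqrt v+\sqrt{d/p}+o(1).$$

*Proof.* The first bound follows from the chain rule and the maximum entropy property of the Gaussian law.

For the second, let $e_j=x(u_j)-\mathbb E[x(u_j)\mid D_{j-1}]$, with conditional covariance $\Sigma_j$. Put

$$S_j=|e_j|^2/n,\qquad V_j=\operatorname{tr}\Sigma_j/n,\qquad \nu_j=\phi_j^Te_j+\sigma w_j,\qquad \eta_j=\tfrac1n\mathbb E\big|\mathbb E[e_j\mid D_j]\big|^2 .$$

Write $\approx$ for equality up to terms whose $L^1$ norms, averaged over $j$, tend to zero. By (2), $\eta_j=\mathbb EV_j-\mathbb EV_{j+1}+o(1)$. Summing gives $\eta_j\approx0$, and hence $|e_{j+1}-e_j|^2/n\approx0$.

*Step 1: $S_j\approx V_j$.* The variables $\nu_j^2-\sigma^2-S_j$ are martingale differences for the filtration generated by $(x,D_j)$, with bounded variances. Fix $l$. The mean of $\nu^2-\sigma^2$ over the $l$ readings before $j$ is $D_{j-1}$-measurable. On average over $j$, it is within $O(l^{-1/2})+o(1)$ of $S_j$ in $L^1$. Since $V_j=\mathbb E[S_j\mid D_{j-1}]$ and $l$ is arbitrary, the claim follows.

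*Step 2: $\|\Sigma_j\|_F/n\approx0$.* Let $Z=\Sigma_j\phi_j\nu_j/(\sigma^2+3V_j)$. Gaussian moment formulas give

$$\mathbb E[e_j^TZ]=Q:=\mathbb E\frac{\operatorname{tr}\Sigma_j^2}{n(\sigma^2+3V_j)},\qquad\mathbb E|Z|^2\le Q.$$

As $Z$ is $D_j$-measurable, Cauchy–Schwarz gives $Q\le n\eta_j$. The claim follows because $\mathbb EV_j$ is bounded.

*Step 3: the innovations are nearly Gaussian.* Let $f_j$ be the density of $\nu_j$ given $(D_{j-1},\phi_j)$, and let $f_j^*$ be the $\mathcal N(0,\sigma^2+V_j)$ density. Let $e_j'$ be a conditionally independent copy of $e_j$. Plancherel's identity gives

$$\mathbb E\int(f_j-f_j^*)^2=\frac1{2\pi}\int e^{-\sigma^2\omega^2}\,\mathbb E\Big[e^{-\omega^2|e_j-e_j'|^2/2n}-2e^{-\omega^2(S_j+V_j)/2}+e^{-\omega^2V_j}\Big]d\omega .$$

This is $\approx0$ by Steps 1 and 2. Now $f_j\le1/\sigma$, and $f_j^*(\nu_j)$ is bounded away from zero in probability. So $\log f_j(\nu_j)-\log f_j^*(\nu_j)\to0$ in probability for a uniformly chosen $j$.

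Both logarithms are bounded in $L^2$. This follows from (11) and the bound $\Pr(f_j(\nu_j)\le e^{-z-|\nu_j|})\le2e^{-z}$. Hence $\log f_j(\nu_j)\approx\log f_j^*(\nu_j)$.

*Step 4: conclusion.* The variables $\nu_j^2/(\sigma^2+V_j)-1$ are martingale differences with bounded variances. Step 3 therefore gives, in $L^1$,

$$F(D_k)-F(D_0)=\tfrac k2\log(2\pi e\sigma^2)+\sum_jg(V_j)+o(n).$$

The left side has mean $\frac k2\log(2\pi e\sigma^2)+kg(v)$. By Lemma 2, $\frac1k\sum_jg(V_j)-g(v)\to0$ in probability. Fix $\varepsilon>0$. Since $g\ge0$ and $v$ is bounded, with probability tending to one a fixed positive fraction of the indices satisfy $V_j\le v+\varepsilon$.

Let $\tilde V_j=\operatorname{tr}\operatorname{Cov}(x(u)\mid D_{j-1})/n$, which is a supermartingale. We have $\tilde V_j^{1/2}\le V_j^{1/2}+B_j^{1/2}$, where

$$B_j=\tfrac1n\mathbb E\big[|x(u)-x(u_j)|^2\mid D_{j-1}\big]\approx|u-u_j|/p$$

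by the law of large numbers over components. So with probability tending to one, some $j$ satisfies $\tilde V_j^{1/2}\le(v+\varepsilon)^{1/2}+(d/p+\varepsilon)^{1/2}$. Stop at the first such $j$. By (11), the event that there is none contributes $o(1)$ to $\mathbb E\tilde V_{k+1}=M(u\mid D_k)$. Let $\varepsilon\to0$. ∎

### 4.2. The information rate

Put $\psi(\rho)=\frac12(\sigma^2\rho-1-\log\sigma^2\rho)$. This function is convex and nonnegative, and

$$g(M)=\min_\rho\{\rho M/2+\psi(\rho)\},\tag{12}$$

with the minimum at $\rho=1/(\sigma^2+M)$. In this subsection $\Lambda=0$ and $0<\rho\le\sigma^{-2}$.

We use the I-MMSE relation [17]: the derivative of the information in the strength of a look is half the minimum mean squared error of the vector looked at.

**Lemma 4.** *Fix $\delta>0$ and a time $u$. Let $\mathcal I(z,r)$ be $1/n$ times the information in a record together with $\lfloor zn\rfloor$ further readings and a look of strength $r$, all at time $u$. Then*

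$$\mathcal I(\delta,0)=\inf_\rho\{\mathcal I(0,\delta\rho)+\delta\psi(\rho)\}+o(1).$$

*Proof.* Let $\varepsilon$ divide $\delta$. Write $\mathcal I_k(r)=\mathcal I(k\varepsilon,r)$, and let $M_k(r)$ be the corresponding error at time $u$. It is bounded and nonincreasing in $r$, and $\mathcal I_k'=M_k/2$. Lemma 3 with $d=0$ gives

$$\varepsilon g(M_k(r))-o(1)\le\mathcal I_k(r)-\mathcal I_{k-1}(r)\le\varepsilon g(M_{k-1}(r))+o(1).$$

Let $d_k(r)=M_k(r)-M_k(r+\varepsilon/\sigma^2)\ge0$, so that $\int_0^\infty d_k=O(\varepsilon)$. For any $\rho$, (12) gives

$$\mathcal I_k(r)\le\mathcal I_{k-1}(r+\varepsilon\rho)+\varepsilon\psi(\rho)+O(\varepsilon d_{k-1}(r))+o(1).$$

For $\rho=1/(\sigma^2+M_k(r))$, concavity of $\mathcal I_k$ and the equality case of (12) give

$$\begin{aligned}\mathcal I_k(r)&\ge\mathcal I_k(r+\varepsilon\rho)-\varepsilon\rho M_k(r)/2\\&\ge\mathcal I_{k-1}(r+\varepsilon\rho)+\varepsilon\psi(\rho)-O(\varepsilon d_k(r))-o(1).\end{aligned}$$

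Iterate each inequality from $k=\delta/\varepsilon$ down to $1$, with $\rho$ constant in the first. Start from $r$ uniform on $[0,\sqrt\varepsilon]$.

In both cases the maps $r\mapsto r+\varepsilon\rho$ do not decrease distances. Every iterate therefore has density at most $\varepsilon^{-1/2}$, and the terms in $d_k$ have total mean $O(\sqrt\varepsilon)$. The initial shift of $r$ also costs $O(\sqrt\varepsilon)$. In the lower bound, convexity of $\psi$ lets us replace the successive values of $\rho$ by their mean. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

**Lemma 5.** *Let $D_N$ be the first $N=Tn$ readings of (3), at noise level $\sigma$. As $n\to\infty$ and then $T\to\infty$,*

$$\frac1NI(x;D_N)\to R_\sigma:=\inf_\rho\{J(\rho)/2+\psi(\rho)\}.$$

*Proof.* Write $I(A)$ for the information about an input $A$ in unit Gaussian noise. Split the noise into independent parts of variances $1-\theta$ and $\theta$. Data processing and concavity in the signal-to-noise ratio give $I(A)\le I(B)/(1-\theta)+\mathbb E|A-B|^2/(2\theta)$. Optimising $\theta$,

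$$\big|\sqrt{I(A)}-\sqrt{I(B)}\big|\le\big(\tfrac12\mathbb E|A-B|^2\big)^{1/2}.\tag{13}$$

Let $1/\delta$ be an integer and $K=T/\delta$. Move the $k$th group of $\delta n$ readings to time $k\delta$. By (2) and (13), this changes $\sqrt{I/N}$ by $O(\sqrt\delta)+o(1)$, with a constant independent of $T$.

Apply Lemma 4 to each group in turn. The information of the moved readings, divided by $n$, converges to

$$\inf_{\rho_1,\dots,\rho_K}\Big\{I[\rho_1,\dots,\rho_K]+\delta\sum_k\psi(\rho_k)\Big\}.\tag{14}$$

Here $I[\cdot]$ is the information about one component in looks of strengths $\delta\rho_k$ at times $k\delta$. We may condition it on $\gamma(0)$, at a cost of at most $\log2$.

Write $I_l(\rho)$ for its value on $l$ looks with a common level $\rho$. By (13),

$$I_l(\rho)/(l\delta)=J(\rho)/2+O(\sqrt\delta)+o(1)\qquad(l\to\infty).\tag{15}$$

This is uniform in $\rho\le\sigma^{-2}$, because the functions are monotone and $J$ is continuous, by concavity and (5). Constant levels in (14) now give the upper bound.

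It remains to show that varying levels do no better. Let $\mu_k(r)$ be the error for $X(k\delta)$ given $\gamma(0)$ and looks $1,\dots,k+K$ at level $r$. Revealing the value and the switch at time $\delta$ shows that $\mu_k\ge\mu_{k-1}$. Put $l=\lceil\sqrt K\rceil$. Integrating the I-MMSE relation along the levels $\min\{\rho_k,r\}$ gives

$$I[\rho_1,\dots,\rho_K]\ge\frac\delta2\sum_{k\ge l}\int_0^{\rho_k}\mu_l(r)\,dr.$$

Now take $l+K$ looks at level $\rho$. By the same relation, the information in the first $l$, given the other $K$, is at most $\frac{l\delta}2\int_0^\rho\mu_l$. The two groups interact only through the value and the switch at time $l\delta$. Their mutual information is thus at most $\log2+\frac12\log(1+Kl\delta^2\rho/p)$. Hence

$$I_l(\rho)\le\frac{l\delta}2\int_0^\rho\mu_l+O(\log K).$$

The last two displays give $I[\rho_1,\dots,\rho_K]\ge\sum_{k\ge l}I_l(\rho_k)/l-o(K)$. Insert this in (14), use (15) and $\psi\ge0$, and let $\delta\to0$. ∎

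Both $J$ and $\psi$ are nondecreasing for $\rho\ge\sigma^{-2}$, so the infimum may be extended to all $\rho>0$. With $\mathcal E$ denoting the right side of (4),

$$\sigma^2e^{2R_\sigma}=\inf_{\rho>0}\rho^{-1}e^{J(\rho)+\sigma^2\rho-1}\ \downarrow\ \mathcal E\qquad(\sigma\downarrow0).\tag{16}$$

### 4.3. Proof of Theorem 2

*Upper bound.* Since $\sigma_*\to0$, a filter can add noise to reach any fixed level $\sigma$. Consider the model with offset variance $\Lambda\ge1$.

By (11), $h(x(0)\mid D_{2n})\le Cn$, with $C$ independent of $T$ and $\Lambda$. Revealing $\tilde x$ and applying Jensen's inequality to the log-determinant gives

$$h(x(0)\mid D_N)\ge\frac n2\log\frac{2\pi e}{1+T/\sigma^2}.$$

So $I(\xi;D_N\mid D_{2n})=O(n\log T)$. Lemma 5 then gives $I(x;D_N\mid D_{2n})\le N(R_\sigma+o(1))$, as $n\to\infty$ and then $T\to\infty$.

Split the readings after the first $2n$ into consecutive groups of sizes between $\varepsilon n$ and $2\varepsilon n$. One group carries at most $R_\sigma+o(1)$ nats per reading, given its predecessors. Let $u$ be its last time, and let $D=(\Phi,y)$ contain all readings up to its end. Lemma 3 gives

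$$M(u\mid D)\le\sigma^2e^{2R_\sigma}+O(\sqrt\varepsilon)+o(1),\tag{17}$$

uniformly in $\Lambda$. For fixed $n$, one group works along a sequence $\Lambda\to\infty$.

Put $Z=x(u)-\Phi^\dagger y$ and $U=(\Phi,\,y-\Phi\Phi^\dagger y)$. Neither involves the offset. The remaining datum $\Phi^\dagger y$ becomes independent of $(Z,U)$ in total variation as $\Lambda\to\infty$. Since $Z$ is a fixed square-integrable vector, $M(u\mid D)$ tends to the error of the estimate

$$\Phi^\dagger y+\mathbb E[Z\mid U].$$

This estimate therefore obeys (17), and its error does not depend on the state at the start of the window. The increments are stationary, so sliding the window gives the same error at every later instant. Let $n\to\infty$, $T\to\infty$, $\varepsilon\to0$ and $\sigma\to0$, and use (16).

*Lower bound.* Give the filter the initial switches. Its error is then nondecreasing in $t$, as one sees by revealing the state and switches at $t=1$. Let $\mathcal E_n^*$ be the limit. It is bounded by the first part, and it is at most the lower limit of the Bayes error.

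Let $H(r)$ be the differential entropy of the first $N=Tn$ readings at noise variance $r$, given the sensing vectors and the initial switches. The chain rule and (2) give the first of the following bounds, and Lemma 5 gives the second:

$$H(\sigma_*^2)\le\tfrac N2\log2\pi e(\mathcal E_n^*+o(1)),\qquad H(\sigma^2)\ge\tfrac N2\big(\log(2\pi e\sigma^2)+2R_\sigma-o(1)\big).\tag{18}$$

We compare the two entropies. De Bruijn's identity and convexity of Fisher information give

$$H'(r)\le\tfrac12\sum_j\mathbb E[1/v_j],$$

where $v_j\ge r$ is the variance of $y_j$ given the other readings, all sensing vectors and all switches.

Let $\tau=\min\{u_j,p/16\}$. Except with probability $e^{-cn}$, at least $pn/2$ components are on throughout $[u_j-\tau,u_j+\tau]$. For each of them, consider the midpoint displacement

$$X_i(u_j)-\tfrac12\big(X_i(u_j-\tau)+X_i(u_j+\tau)\big).$$

It is Gaussian with variance $\tau/(2p^2)$. In Lévy's construction it multiplies a tent function on this interval and is independent of the rest of the path.

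For large $n$, at most $pn/4$ other readings fall in the interval. Even if everything else is revealed, each gives only one linear functional of these displacements. Hence $v_j\ge\tau\chi^2/(2p^2n)$, where $\chi^2$ has at least $pn/4$ degrees of freedom. It follows that

$$\mathbb E[1/v_j]\le\min\Big\{\frac1r,\frac{16p}\tau\Big\}+\frac{e^{-cn}}r\le4\sqrt{\frac p{r\tau}}+\frac{e^{-cn}}r .$$

Sum over $j$ using $u_j\ge j/n$, and integrate in $r$ using $\log(1/\sigma_*)=O(\log n)$. The result is

$$H(\sigma^2)-H(\sigma_*^2)\le C\sigma N+o(n),$$

with $C$ absolute. Together with (16) and (18), this gives $\liminf_n\mathcal E_n^*\ge e^{-2C\sigma}\mathcal E$. Let $\sigma\to0$. ∎

## 5. CONCLUSIONS

For the hierarchical model with Markov switches and $\lambda\le m\ll s$, the attainable accuracy is governed by the number of readings per change. With known hyper-parameters, sparsity improves the order of the error above one reading per change. With unknown hyper-parameters, the threshold is three.

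The results are large-system limits for model (1). They do not describe the finite experiment in [1], where $m$ is close to $s$ and a removed component is set to zero. The lower bound applies to the HB-Kalman filter, while the upper bound is attained by the Bayes filter. Whether an efficient filter attains the exponent $3\lambda/m$ is not settled here.
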